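# Minimum Cost Flow With Set-Constraints in Time Additive Over the Nodes

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm for minimum cost flow in a network where polymatroids constrain the flows entering and leaving each node. Suppose that there are $\Theta(m)$ arcs, that the data are polynomially bounded integers, and that the constraints of a node of degree $d$ can be tested in polynomially bounded time $h(d)$. The algorithm finds an integral optimal flow with optimal prices, or a violated cut, in time $m^{o(1)}\sum_i d_i^3h(d_i)$, where the $d_i$ are the degrees. The same bound holds with compatible supermodular lower bounds, and with M-convex costs at the nodes if $h(d)$ is the time to evaluate the convex extension of a cost.

## I. INTRODUCTION

Hassin [12] characterized the existence of a circulation under submodular and supermodular bounds on the arcs leaving each node. From this he derived an optimality criterion, and a dual algorithm with a pseudopolynomial number of iterations. We solve both the existence problem and the optimization problem in time

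$$m^{o(1)}\sum_i d_i^3\,h(d_i).$$

Here $d_i$ is the degree of node $i$, $m=\sum_i d_i$, and $h(d)$ is the time for one submodular minimization on $d$ elements. The data must be integers, and both they and $h$ must be bounded by a polynomial in $m$. Up to the factor $m^{o(1)}$, each node is charged only for its own size. Thus the time can be almost linear even when some degrees are polynomially large. The result extends to nonlinear, M-convex costs at the nodes, given an oracle for their convex extensions.

Sec. II formulates the problem and compares the bound with earlier ones. Sec. III explains the idea in a simple case. Sec. IV replaces a node by a set of ordinary edges that grows on demand, and Sec. V shows that prices on these edges certify approximate optimality. Sec. VI combines the nodes in one algorithm. Sec. VII rounds its output and proves the main result, Theorem 3.

## II. NOTATION AND TERMINOLOGY

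We write $\chi_u$ for a unit vector, $y(S)=\sum_{v\in S}y(v)$, and $|t|$ for the coordinate sum of a vector $t\ge0$. An integer submodular function $f$ on $2^E$ with $f(\emptyset)=0$ defines the *integral base polytope*

$$B=\{y:\ y(S)\le f(S)\ \ \forall S\subseteq E,\quad y(E)=f(E)\}.$$

The sets that are *tight* at a point $y\in B$ are closed under union and intersection. The *exchange capacity* of $(u,v)$ at $y$ is the largest $t$ with $y+t(\chi_u-\chi_v)\in B$. It equals $\min\{f(S)-y(S):u\in S,\ v\notin S\}$.

Let $g:\mathbb Z^E\to\mathbb R\cup\{\infty\}$ have a nonempty bounded domain. It is *M-convex* if, for all $y,y'$ in the domain and all $u$ with $y(u)>y'(u)$, there is $v$ with $y(v)<y'(v)$ and

$$g(y-\chi_u+\chi_v)+g(y'+\chi_u-\chi_v)\le g(y)+g(y').\tag{1}$$

A linear function on the integer points of an integral base polytope is an example. We also write $g$ for the convex extension to $\mathbb R^E$. The following facts are in [18, Ch. 6].

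**(M1)** The extension is polyhedral and agrees with $g$ on $\mathbb Z^E$. Its domain is an integral base polytope. So is each *cell*, that is, each set of minimizers of $g(y)-p\cdot y$. This property of the minimizers characterizes M-convexity. Hence, if $1/\varepsilon$ is an integer, the restriction of $g$ to the *grid* $\varepsilon\mathbb Z^E$ satisfies (1) with $\varepsilon$ as the unit.

**(M2)** A grid point minimizes $g(y)-p\cdot y$ if no move by a vector $\varepsilon(\chi_u-\chi_v)$ improves it.

**(M3)** On the grid, $w\mapsto\min\{g(y)-p\cdot y:y\le w\}$ is supermodular. Indeed it is a convolution of M$^\natural$-convex functions, and so is M$^\natural$-convex.

Let $V$ be a set of *elements* and $N$ a set of *nodes*. Node $i$ has a set $E_i\subseteq V$ of size $d_i\ge2$, and these sets cover $V$. (A smaller set can be padded with coordinates fixed at zero.) It also has an integer-valued M-convex function $g_i$ on $E_i$, whose extension has domain $B_i$, defined by $f_i$. Vectors are extended by zeros to $V$. Our problem is to

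$$\text{minimize }\sum_i g_i(y_i)\quad\text{subject to}\quad\sum_i y_i=0.\tag{2}$$

Put $m=\sum_i d_i$ and $F(S)=\sum_i f_i(S\cap E_i)$. We suppose $F(V)=0$, which is necessary for feasibility, and we make three assumptions.

**(A1)** $B_i\subseteq[-U,U]^{E_i}$, and $|g_i(y)-g_i(y')|\le C\|y-y'\|_1$ on $B_i$, where $1\le C,U\le m^{O(1)}$.

**(A2)** An integer point of each $B_i$ is given.

**(A3)** The value of $g_i$, possibly $\infty$, at a point with $O(\log m)$-bit dyadic coordinates is computed exactly in time $h(d_i)$. The function $h$ is nondecreasing, and $d\le h(d)\le m^{O(1)}$.

Arithmetic operations have unit cost.

To obtain flows with set-constraints, let $V$ be the arc set of a loopless network. Let $E_i=O_i\cup I_i$ consist of the arcs leaving and entering $i$. Put $y_i(e)=x_e$ on $O_i$ and $y_i(e)=-x_e$ on $I_i$, and impose

$$x(O_i)=x(I_i),\qquad \underline r_i^+(S)\le x(S)\le\bar r_i^+(S),\qquad \underline r_i^-(T)\le x(T)\le\bar r_i^-(T)\tag{3}$$

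for all $S\subseteq O_i$ and $T\subseteq I_i$. We require each pair of bounds to be *compatible*, as in Theorem 1 of [12]. This means that $\bar r$ is submodular, $\underline r$ is supermodular, both vanish on $\emptyset$, and

$$\bar r(S)-\bar r(S-T)\ge\underline r(T)-\underline r(T-S).$$

Problem (6) of [12] is the case $\underline r=0$, with the signs of the costs reversed. By [11], the solutions of (3), if there are any, form the base polytope of

$$f_i(S\cup T)=\min\{\bar r_i^+(S)-\underline r_i^-(T),\ \ \bar r_i^-(I_i-T)-\underline r_i^+(O_i-S)\}.\tag{4}$$

Charge each arc cost to the tail of the arc. Then $g_i$ is linear on $B_i$, and evaluating it amounts to minimizing $f_i-y_i$. The greedy algorithm supplies the point in (A2).

Lawler and Martel [16] introduced polymatroidal flows independently of Hassin. With linear costs, (2) is a submodular flow problem on $O(m)$ vertices. Capacity scaling solves it with $O(m^4\log U)$ exchange capacity computations [10], and the cutting plane method of [17] takes $\tilde O(m^2)$ evaluations and $\tilde O(m^3)$ further time. The method of [8] reduces the number of local subgradient queries to $\tilde O(m)$, but does not give a nearly linear running time. With M-convex costs, (2) is Murota's M-convex submodular flow problem [18], for which polynomial scaling algorithms are known [13].

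The closest work is that of Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [2]. They minimize $F$, and so decide feasibility, in time

$$\tilde O\Big(\Delta^2\Big(\sum_i d_i^2h(d_i)+\mathrm{MF}\Big)\Big),\qquad\Delta=\max_i d_i,$$

where MF is the time for a maximum flow on $\sum_i d_i^2$ arcs. Up to $m^{o(1)}$, our bound is smaller by a factor of at least $\Delta$, and it covers costs. It also removes the product of $\Delta^2$ with the size of the whole network. For example, if $h(d)=d^a$ and the degrees are bounded except for one of size $m^{1/(3+a)}$, our bound is $m^{1+o(1)}$ and theirs exceeds $m^{1+2/(3+a)}$.

There are two regimes in which we claim no gain. If $\Delta$ is polylogarithmic, then [2] combined with the near-linear flow algorithm of Wice [20] decides feasibility without the factor $m^{o(1)}$, and that argument appears to adapt to linear costs. If one node meets a constant fraction of the arcs, as in polymatroid intersection, cutting planes remain faster.

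## III. TOLLS ON EXCHANGES

This section is motivation only. Let the costs be linear, and fix a point $z$ in the polytope of a node of degree $d$. Draw an edge $(u,v)$ for each positive exchange capacity $w_{uv}$, and charge a toll of $1/w_{uv}$ per unit of flow on it.

A flow that pays total toll at most $1$ keeps the node feasible, by convexity. On the other hand, every feasible point can be reached for a toll of $O(d^2)$. This is a form of the approximation of submodular functions by cut functions [7], on which [2] is based.

In [2], all nodes recompute their edges in every round. We let a node recompute only after it has collected its toll. We also multiply the toll by the time that the recomputation takes, so that expensive nodes are disturbed less often. A single potential function then pays for all the work. The tolls just described would lead to a fourth power of the degrees. We save one power by selling capacity in small lots.

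## IV. THE PROBLEM AT A SINGLE NODE

Fix a node and drop its index. Fix a grid step $\varepsilon$ and a grid point $z\in B$. For $u\in E$ and a vector $t\ge0$ on $E-u$, define

$$G_u(t)=g\Big(z+\sum_v t_v(\chi_u-\chi_v)\Big)-g(z).$$

When $u$ is fixed we write $G$ for $G_u$. For a grid vector $t$ in its domain, put $G'_v(t)=(G(t+\varepsilon\chi_v)-G(t))/\varepsilon$, which may be infinite. In Lemmas 1 and 2, the arguments of $G$ lie on the grid.

**Lemma 1.**

(a) If $t\le t'$ and $t'\in\operatorname{dom}G$, then $t\in\operatorname{dom}G$ and $G'_v(t)\le G'_v(t')$ for all $v$.

(b) If $s,t\in\operatorname{dom}G$ and $|s|>|t|$, there is $v$ with $s_v>t_v$ and $G'_v(t)\le G'_v(s-\varepsilon\chi_v)$.

(c) For every $\pi\in\mathbb R^E$ and $y\in B$,

$$g(z)+\pi\cdot(y-z)-g(y)\le\sum_u\max_t\Big[\sum_v(\pi(u)-\pi(v))t_v-G_u(t)\Big].$$

*Proof:* (a) Let $t\le t'$, with $t$ and $t'+\varepsilon\chi_v$ in the domain. The point of $B$ given by $t$ exceeds the one given by $t'+\varepsilon\chi_v$ in coordinate $v$, and is smaller only in coordinate $u$. Thus (1) yields

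$$G(t+\varepsilon\chi_v)+G(t')\le G(t)+G(t'+\varepsilon\chi_v).$$

The case $t=0$ shows that the domain is closed downwards. The general case gives the monotonicity.

(b) Apply (1), at coordinate $u$, to the points given by $s$ and $t$.

(c) Let $\psi(X)$ be the minimum of $g(y)-\pi\cdot y$ over the grid points with $y(v)\le z(v)$ for all $v\notin X$. By (M3), $\psi$ is supermodular, so

$$\psi(\emptyset)-\psi(E)\le\sum_u[\psi(\emptyset)-\psi(\{u\})].$$

All points of $B$ have the same coordinate sum. Hence $\psi(\emptyset)=g(z)-\pi\cdot z$, and the terms on the right are the stated maxima. By (M1), $\psi(E)$ is the minimum over all of $B$. ∎

**Lemma 2.** Let $s,t\in\operatorname{dom}G$, and let $q$ be a positive multiple of $\varepsilon$. If $G(t+q\chi_v)-G(t)>q\,G'_v(s)$ for all $v\in R$, then $s(R)\le|t|+q|R|$.

*Proof:* Let $s'$ equal $s$ on $R$ and zero elsewhere, and start with $\hat t=t$. While $|\hat t|<|s'|$, Lemma 1 gives $v$ with $s'_v>\hat t_v$ and $G'_v(\hat t)\le G'_v(s)$. This $v$ lies in $R$, and we raise $\hat t_v$ by $\varepsilon$.

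Suppose that such a raise brought $\hat t_v$ to $t_v+q$. Just before it, $\hat t\ge t+(q-\varepsilon)\chi_v$. Lemma 1(a) would then give $G(t+q\chi_v)-G(t)\le qG'_v(\hat t)\le qG'_v(s)$, contrary to the hypothesis. So no coordinate rises by $q$, and at the end $|s'|\le|\hat t|\le|t|+q|R|$. ∎

We now construct the edges of the node. Let $\lambda$ be an integer, to be fixed in Sec. VI, such that $\eta=2^{-\lambda}\le\min\{1/d,1/(4U)\}$. The *quanta* are the $3\lambda+1$ powers of two from $\eta^2$ to $1/\eta$. Put $K=3(\lambda+1)d$, and let $\theta\ge4C\eta^2$ be a parameter.

The node works in *epochs*. An epoch has a fixed *center* $z\in B\cap\eta\mathbb Z^E$. A pair $(u,v)$ of distinct elements is *live* if $z+\eta(\chi_u-\chi_v)\in B$. For each $u$ and each quantum $q$ there is a current *bucket*. It has a *load* $t$, a vector on $E-u$ that is initially zero.

**Offer for a Live Pair $(u,v)$**

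*Step 1:* For each quantum $q$, the current bucket of $(u,q)$ *quotes* $\gamma=(G_u(t+q\chi_v)-G_u(t))/q$, where $t$ is its load.

*Step 2:* Choose a bucket that minimizes $\gamma+\theta/q$, and add $q\chi_v$ to its load. Create an *open* edge $e=(u,v)$ with quantum $q_e=q$, unit cost $\gamma_e=\gamma$ and capacity $k_e=q/K$.

*Step 3:* If this bucket has now supplied $d$ edges, retire it and put an empty one in its place.

An epoch begins with one offer for every live pair. Later an open edge may be *bought*. It then remains present but ceases to be open, and a new offer is made for its pair. The $d^2$-th purchase is an exception: it ends the epoch. Thus an epoch has at most $2d^2$ edges, and at most $(3\lambda+1)d+2d=K$ buckets, counting the retired ones.

The largest quantum always quotes $\infty$. The smallest always quotes a finite value, by convexity of $B$ and $d\eta^2\le\eta$. A finite quote has $|\gamma|\le2C$ and $q\le2U$. An offer takes time $O(\lambda h(d))$.

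For a flow $s$ on the edges, put $\partial s=\sum_{e=(u,v)}s_e(\chi_u-\chi_v)$.

**Lemma 3.** If $0\le s_e\le k_e$ for all $e$, then $g(z+\partial s)\le g(z)+\sum_e\gamma_es_e$. In particular, $z+\partial s\in B$.

*Proof:* Consider one bucket, of quantum $q$. Send $q$ units on each edge of some subset of its edges, in order of creation. By Lemma 1(a), edge $e$ increases $g$ by at most $q\gamma_e$, because its quote was computed at a load at least as large. By convexity, sending any amounts $Ks_e\in[0,q]$ on the edges of the bucket increases $g$ by at most $K\sum\gamma_es_e$. Now $z+\partial s$ is the average of $K$ such points, one for each bucket, with copies of $z$ added if there are fewer than $K$ buckets. Apply convexity again. ∎

## V. AN APPROXIMATE OPTIMALITY THEOREM

The next theorem says that the open edges, although small, detect every substantial improvement at the node.

**Theorem 1.** At any time during an epoch, suppose that $\pi(u)-\pi(v)\le\gamma_e+\theta/q_e$ for every open edge $e=(u,v)$. Then

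$$g(y)\ge g(z)+\pi\cdot(y-z)-21\lambda\theta d^2\qquad\forall y\in B.$$

*Proof:* Fix $u$, and let $n_u$ be the number of edges with tail $u$. For a live pair $(u,v)$, let $p_v=\gamma_e+\theta/q_e$, where $e$ is its open edge. On the $\eta$-grid, the vectors of $\operatorname{dom}G$ vanish on the other pairs, by Lemma 1(a). Put $A(s)=p\cdot s-G(s)$. Since $\sum_u(n_u+d)\le3d^2$, it suffices by Lemma 1(c) to prove

$$A(s^*)\le7\lambda\theta(n_u+d)\tag{5}$$

for every $s^*\in\operatorname{dom}G$ on the $\eta$-grid.

Take $\varepsilon=\eta^4$, and let $s=2^{-j}s^*$ with $1\le j\le3\lambda$. By Lemma 1(a),

$$A(2s)-A(s)\le\sum_{v:s_v>0}s_v\,(p_v-G'_v(s)),$$

and $|G'_v(s)|\le2C$ for each $v$ in this sum. For such a $v$, look at the offer that created its open edge. Among the buckets that quoted more than $G'_v(s)$, take the one with the smallest quantum $q$, and *assign* $v$ to it. Then

$$p_v-G'_v(s)\le2\theta/q.$$

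If $q>\eta^2$, this holds because the bucket of quantum $q/2$ was a candidate in Step 2. If $q=\eta^2$, it holds because $p_v\le2C+\theta/\eta^2$ and $4C\le\theta/\eta^2$.

Consider a bucket of quantum $q$ that has supplied $n$ edges, and let $R$ be the set assigned to it. Loads only grow. So, by Lemma 1(a), its present load satisfies the hypothesis of Lemma 2, and $s(R)\le q(n+|R|)$. Summing over the buckets of $u$ gives

$$A(2s)-A(s)\le2\theta(n_u+d).$$

Finally, $|s^*|\le2U$ implies

$$A(\eta^3s^*)\le2U\eta^3(4C+\theta/\eta^2)\le4U\eta\theta\le\theta.$$

Adding this to the $3\lambda$ preceding inequalities proves (5). ∎

We return to the whole problem. Let $\mathrm{OPT}(b)$ be the optimum of (2) with right-hand side $b$. Put $\mathrm{OPT}=\mathrm{OPT}(0)$ and $\tau=1/(100mCU)$. For integer points $y_i\in B_i$, the *exchange graph* on $V$ has an edge $(u,v)$ of cost $g_i(y_i+\chi_u-\chi_v)-g_i(y_i)$ whenever this number is finite. Parts (a) and (b) of the next lemma are standard [18].

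**Lemma 4.** Let (2) be feasible.

(a) It has an integer optimal solution.

(b) The exchange graph of such a solution has no negative cycle. If $\pi(u)$ is the least cost of a path starting at $u$, the empty path included, then each $y_i$ minimizes $g_i(y)-\pi\cdot y$.

(c) If $b\in\sum_iB_i$ and $\|b\|_1\le\tau$, then $|\mathrm{OPT}(b)-\mathrm{OPT}|\le1/50$.

*Proof:* (a) Restrict each $y_i$ to a cell containing its value in some optimal solution. The cost becomes linear. The feasible set becomes an intersection of two integral base polyhedra, which is integral [9].

(b) By convexity, a small push around a negative cycle would lower the cost. So $\pi$ is defined, and $\pi(u)-\pi(v)$ is at most the cost of any edge $(u,v)$. Apply (M2).

(c) Part (b) gives $\mathrm{OPT}(b)\ge\mathrm{OPT}+\pi\cdot b$, where $\|\pi\|_\infty\le2Cm$. This proves the lower bound.

For the upper bound, let $b\ne0$. The set $\sum_iB_i$ is the base polytope of $F$ [9], and $F$ is nonnegative and integer. Therefore this polytope also contains $b/\|b\|_1$. Mix a solution for that right-hand side, with weight $\|b\|_1$, into an optimal solution. The result has right-hand side $b$ and cost at most $\mathrm{OPT}+2mCU\|b\|_1$. ∎

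## VI. AN ALGORITHM

The edges of all the nodes form one multigraph on $V$, with at most $M=2\sum_id_i^2$ edges. We move flow in it by the $\ell_1$ interior point method of [6], with edges inserted near zero flow as in [4]. We use the following result of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [5, Sec. 3]; see also [15]. It is their dynamic minimum ratio cycle structure, with the flow stored in dynamic trees.

**Lemma 5** ([5]). Let a changing multigraph have at most $M$ vertices and $M$ edges. Each edge has a flow, a gradient $\bar\varphi_e$ and a length $\bar\ell_e>0$, where $|\bar\varphi_e|,\bar\ell_e,1/\bar\ell_e\le2^{\operatorname{polylog}M}$. There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure, initialized in time $M^{1+o(1)}$, with the following property. For a given $\alpha=M^{-o(1)}$, it supports each of these operations in amortized time $M^{o(1)}$.

(i) Insert an edge, delete an edge, or read the flow on an edge.

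(ii) Make a *step*. Either the structure certifies that $\bar\varphi\cdot\delta\ge-\frac12\sum_e\bar\ell_e|\delta_e|$ for every circulation $\delta$, or it adds to the flow a circulation with

$$\bar\varphi\cdot\delta=-\kappa\alpha,\qquad\sum_e\bar\ell_e|\delta_e|\le\alpha.$$

After a step it reports a set of edges, of amortized size $M^{o(1)}$. The set includes every edge whose flow has changed by at least $\alpha/\bar\ell_e$ since it was inserted or last reported.

Rebuilding after every $M$ operations makes these bounds valid for sequences of any length. We take $\alpha=\kappa/20$, and put

$$\omega_i=44\lambda h(d_i),\qquad W=42\lambda\sum_i\omega_iK_id_i^2=O\Big(\lambda^3\sum_id_i^3h(d_i)\Big).$$

By (A1) and (A3), we can choose $\lambda=O(\log m)$ so that

$$\lambda\ge103,\qquad\eta=2^{-\lambda}\le10^{-4}(\lambda mCUW)^{-2}.\tag{6}$$

Assume that an integer feasible solution is known, and take it as the first set of centers $z_i$. The algorithm runs in *phases*, one for each value $H=H_0,H_0/2,\dots,1$, where $H_0$ is the least power of two with $H_0\ge2mCU$. A phase starts with $\sum_ig_i(z_i)\le\mathrm{OPT}+H$ and uses

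$$\mu=100W/H,\qquad\theta_i=2\omega_iK_i/\mu.$$

By (6), these parameters meet the requirements of Sec. IV.

Write $\xi_e=s_e/k_e$, and let $\omega_e$ be the weight $\omega_i$ of the node that owns $e$. Define

$$b=\sum_iz_i+\partial s,\qquad\Gamma=\sum_ig_i(z_i)+\sum_e\gamma_es_e,$$

$$\Phi=\mu(\Gamma-\mathrm{OPT})+\sum_{e\text{ open}}\omega_e\xi_e+\sum_e\beta(\xi_e),\qquad\beta(\xi)=\lambda\big(\xi^{-1/\lambda}+(1-\xi)^{-1/\lambda}\big).$$

The middle term of $\Phi$ is the toll. Put $a_e=\xi_e^{-1-1/\lambda}/k_e$ and $a'_e=(1-\xi_e)^{-1-1/\lambda}/k_e$. The gradient of $\Phi$ and the lengths are

$$\varphi_e=\mu\gamma_e+[e\text{ open}]\,\omega_e/k_e+a'_e-a_e,\qquad\ell_e=a_e+a'_e.$$

The data structure holds the values $\bar\varphi_e,\bar\ell_e$ computed when $e$ was last inserted. In computing them, relative accuracy $\alpha/2$ in $a_e$ and $a'_e$ suffices.

A new edge receives the flow $\eta k_e$. To *recenter* node $i$, round the flows $s^i$ on its edges down to multiples of $\eta$, replace $z_i$ by $z_i+\partial s^i$, and delete these edges. By Lemma 3, the new center lies in $B_i$.

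**A Phase**

*Step 1:* Begin an epoch at every node.

*Step 2:* Make a step of Lemma 5. If it gives a certificate, recenter every node and end the phase.

*Step 3:* For each reported edge $e$ that is still present, read its flow. If $e$ is open and $\xi_e\ge1/4$, buy it. Reinsert $e$ with its current flow, gradient and length. If a purchase ends an epoch, recenter that node and begin a new epoch there. Return to Step 2.

**Theorem 2.** Each phase takes time $m^{o(1)}W$. It ends with centers satisfying $\sum_ig_i(z_i)\le\mathrm{OPT}+H/2$ and $\|\sum_iz_i\|_1\le\tau$.

*Proof:* (i) *Steps.* Let $\bar s_e$ be the flow when $e$ was last inserted. At every point along a step, $\bar\ell_e|s_e-\bar s_e|\le2\alpha$. We have $a_e\ge1/s_e$ and $a'_e\ge1/(k_e-s_e)$. Hence $s_e$ and $k_e-s_e$ stay within a factor $1\pm2.1\alpha$ of their values at $\bar s_e$. It follows that $0<\xi_e<1$, that $\xi_e<1/2$ on open edges, and that

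$$|\varphi_e-\bar\varphi_e|\le4\alpha\bar\ell_e,\qquad|\ell_e-\bar\ell_e|\le4\alpha\bar\ell_e.\tag{7}$$

So a step lowers $\Phi$ by at least $\kappa\alpha-4\alpha^2\ge\kappa\alpha/2$. It does not change $b$.

(ii) *Other events.* Creating an edge raises $\Phi$ by at most

$$4\mu CU\eta+\omega_e\eta+\beta(\eta)\le5\lambda.$$

Recentering raises $\Gamma$ by at most $2C\eta$ per deleted edge, by Lemma 3. It also removes a term $\beta\ge2\lambda$ for each such edge, so it does not raise $\Phi$. A purchase at node $i$ lowers $\Phi$ by at least $\omega_i/4=11\lambda h(d_i)$.

After Step 1 we have $\Phi\le\mu H+5\lambda M\le101W$. From then on, the number of edges created is at all times at most twice the number of purchases. Therefore

$$\Phi\le101W-\lambda P-(\kappa\alpha/2)T,\tag{8}$$

where $T$ counts the steps and $P$ is the sum of $h(d_i)$ over the purchases made so far in the phase.

(iii) *Running time.* As long as $\|b\|_1\le\tau$, Lemmas 3 and 4(c) give $\Gamma\ge\mathrm{OPT}-1/50$. Since $H\ge1$, this yields $\Phi\ge-2W+\sum_e\beta(\xi_e)$. Together with (8),

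$$\lambda P+(\kappa\alpha/2)T+\sum_e\beta(\xi_e)\le103W.\tag{9}$$

Thus a phase creates at most $4W$ edges. The creation and deletion of an edge change $b$ by at most $6U\eta$ in norm, and there are at most $\lambda$ phases. By (6), the total change in $b$ is less than $\tau/2$, while one event changes it by less than $\tau/2$. So $\|b\|_1\le\tau$ holds throughout, by induction on the events.

By (9), $\xi_e$ and $1-\xi_e$ are at least $W^{-\lambda}$. Hence the gradients and lengths are in the range allowed by Lemma 5. The offers take time $O(\lambda\sum_id_i^2h(d_i)+\lambda P)=O(W)$. There are $O(W/\kappa^2)$ steps, so the data structure takes time $m^{o(1)}W$.

(iv) *Termination.* Suppose that Step 2 gives a certificate. By linear programming duality, there is $\pi\in\mathbb R^V$ with

$$|\bar\varphi_e-\mu(\pi(u)-\pi(v))|\le\bar\ell_e/2$$

for every edge $e=(u,v)$. By (7), $|\varphi_e-\mu(\pi(u)-\pi(v))|\le\ell_e$. On an open edge of node $i$ we have $a'_e\le4/k_e$, and so

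$$\pi(u)-\pi(v)\le\gamma_e+\frac{\omega_i+8}{\mu k_e}\le\gamma_e+\frac{\theta_i}{q_e}.$$

On every edge, $\pi(u)-\pi(v)\ge\gamma_e-2a_e/\mu$.

Apply Theorem 1 at each node to an optimal solution for the right-hand side $b$, and add. The error terms sum to $W/\mu$. Also $\sum_ea_es_e=\sum_e\xi_e^{-1/\lambda}\le W$, by (9). Hence

$$\mathrm{OPT}(b)\ge\sum_ig_i(z_i)+\pi\cdot\partial s-\frac W\mu\ge\Gamma-\frac{3W}\mu.$$

By Lemma 4(c), $\Gamma\le\mathrm{OPT}+1/50+3H/100$. The final recentering adds at most $2C\eta M\le1/50$, and the total is at most $\mathrm{OPT}+H/2$. ∎

## VII. INTEGRAL SOLUTIONS AND VIOLATED CUTS

We round by cancelling cycles in dynamic trees, as is done for ordinary flows [14]. The order of the cancellations keeps the time additive over the nodes.

**Lemma 6.** From the centers left by the last phase, an integer optimal solution can be found in time $O(\lambda^2\sum_id_i^2h(d_i))$.

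*Proof:* (i) *Linear costs.* For each node, give the pair $(u,v)$ the cost $(g_i(z_i+\eta(\chi_u-\chi_v))-g_i(z_i))/\eta$. By convexity there is no negative cycle. Shortest paths give, in time $O(d_i^3)$, a vector $p_i$ such that each $p_i(u)-p_i(v)$ is at most the cost of $(u,v)$. By (M2), $z_i$ lies in the cell $Q_i$ of $p_i$. We keep $z_i$ in $Q_i$ from now on. There $g_i$ is affine with slope $p_i$, and one evaluation tests membership.

(ii) *Cancelling cycles.* For each node keep a chain of sets that are tight in $Q_i$, initially $\emptyset\subset E_i$. Call the differences of consecutive sets *blocks*. The face of $Q_i$ on which the chain is tight is a direct product of base polytopes, one for each block.

Form a bipartite graph on the blocks and the elements. For $v\in E_i$, an *incidence* with value $z_i(v)$ joins $v$ to the block of node $i$ that contains it. Insert the incidences into an empty forest, in nondecreasing order of $d_i$.

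When an incidence closes a cycle, add and subtract a common amount alternately along the cycle. This preserves $b=\sum_iz_i$ and the total of every block. Choose the direction that does not increase the cost, and push as far as possible. By the product structure, the amount is the least exchange capacity of a block on the cycle. It is a multiple of $\eta$.

After the push, some block $S_j-S_{j-1}$ on the cycle has zero exchange capacity for its pair $(u,v)$. The smallest tight set $X$ containing $u$ consists of $u$ and the elements $w$ for which $(u,w)$ has positive capacity, so it is found with one test per element. Add $(X\cup S_{j-1})\cap S_j$ to the chain. This splits the block and separates $u$ from $v$, so the graph is again a forest.

(iii) *Rounding.* At the end, the value of each incidence is a signed sum of the vertex totals on one side of it. The block totals are integers and the element totals are the numbers $b(v)$. So every value is within $\tau$ of an integer. Round to these integers.

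All constraints have integer bounds, and their left-hand sides move by less than $1$. The rounded points therefore lie in the $Q_i$ and sum to zero. Their cost is at most $\mathrm{OPT}+1/2+Cm\tau<\mathrm{OPT}+1$. By Lemma 4(a), they are optimal.

(iv) *Time.* Store the values in a dynamic tree [19] and the forest in a top tree [1]. A top tree is a hierarchy of *clusters*, which are subtrees with at most two boundary vertices. It links, cuts, or exposes a path using $O(\log m)$ joins and splits of clusters.

For the path between the boundary vertices of a cluster, store the following in both directions: the cost of a unit push, the least exchange capacity of a block interior to the path, and a block attaining it. A push along the exposed path updates these at the root, and is handed down when a cluster is split. It changes no other incidence of an interior block. Indeed, those in the forest lie in the cluster off its path, and the block of the closing incidence is exposed and so is not interior.

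A join makes at most one block interior. We then read the values at its node and find its two exchange capacities by binary search. While the incidences of node $i$ are being inserted, every block in the forest belongs to a node of degree at most $d_i$. So a join costs $O(\lambda h(d_i))$, and an insertion needs $O(d_i)$ top tree operations, including those that split a block. Summing over the incidences gives the bound. ∎

**Theorem 3.** Under (A1)–(A3), and with $F(V)=0$, there is a deterministic algorithm for (2) that runs in time

$$m^{o(1)}\sum_id_i^3\,h(d_i).$$

If (2) is feasible, it returns an integer optimal solution and a vector $\pi\in\mathbb Z^V$ such that each $y_i$ minimizes $g_i(y)-\pi\cdot y$. Otherwise it returns a set $S$ that minimizes $F$, and $F(S)<0$.

*Proof:* Given an integer feasible solution, Theorem 2 and Lemma 6 find an optimal one in the stated time. The vector $\pi$ of Lemma 4(b) requires one shortest path computation with negative costs on at most $M$ edges. This takes time $M^{1+o(1)}$ by the deterministic minimum cost flow algorithm of [3].

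To find a feasible solution, replace each $g_i$ by the function that is zero on $B_i$. Add an element $o$. For each $v\in V$, add two nodes with domains

$$\{t(\chi_v-\chi_o):0\le t\le mU\}\quad\text{and}\quad\{t(\chi_o-\chi_v):0\le t\le mU\},$$

each with cost $t$. The points of (A2) extend to an integer feasible solution of this auxiliary problem, so we can solve it within the same bound. Its optimum minimizes $\|b\|_1$, where $b$ is the sum of the $y_i$ over the original nodes. If $b=0$, we have a feasible solution of (2).

Otherwise, let $S$ be the set reachable from $\{u:b(u)<0\}$ in the exchange graph of the original nodes. It contains no $v$ with $b(v)>0$, since a small push along a path to $v$ would lower $\|b\|_1$. No edge leaves $S$, so each $S\cap E_i$ is tight. Hence $F(S)=b(S)<0$. For every other set, $F(S')\ge b(S')\ge b(S)$. ∎

**Corollary.** Consider a network with constraints (3), in which the compatible bounds and the arc costs are integers of absolute value $m^{O(1)}$. Let $h$ be as in (A3), and suppose that $h(d_i)$ bounds the time to evaluate $f_i$ and to minimize $f_i-y$. Then an integral minimum cost circulation, or a certificate that none exists, is found in time $m^{o(1)}\sum_id_i^3h(d_i)$. If $h(d)\le m^{o(1)}d^a$ and $\sum_id_i^{3+a}\le m^{1+o(1)}$, the time is $m^{1+o(1)}$.

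If only the leaving flows are constrained and the lower bounds are nonnegative, the certificate is a set $X\subseteq N$ that violates Hassin's existence condition:

$$\sum_{i\in X}\bar r_i^+(\text{arcs from }i\text{ to }N-X)<\sum_{i\notin X}\underline r_i^+(\text{arcs from }i\text{ to }X).$$

*Proof:* By [11], (3) is solvable at node $i$ exactly when $\bar r_i^+(O_i)\ge\underline r_i^-(I_i)$ and $\bar r_i^-(I_i)\ge\underline r_i^+(O_i)$. A failure of this test is itself a certificate. Otherwise apply Theorem 3 with (4).

For the last statement, take $\bar r_i^-(T)=R|T|$ and $\underline r_i^-(T)=-R|T|$. Here $R=m^{O(1)}$ exceeds $2m$ times every given bound. If the local test fails at $i$, then no arc enters $i$, and $X=N-i$ serves.

Otherwise suppose $F(S)<0$, and let $X$ be the set of nodes at which the first term attains the minimum in (4). No minimizing term can contain a positive multiple of $R$. So $S$ consists of exactly the arcs whose heads are outside $X$, and $F(S)<0$ is the displayed inequality. ∎
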